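\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Sharp limits of switched linear control under multi-channel and full-scale denial-of-service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article studies how much Denial-of-Service (DoS) a linear controller of any order can withstand when it is scheduled on the times and channels of the last $m$ packets. The plant has order $n>m$ and scalar sensors in general position, sampled with period $\Delta$. Let $1/\tau_D$ bound the changing frequency of Multi-Channel DoS (MCDoS), let $1/\tau_F$ and $1/T$ bound the frequency and duty cycle of Full-Scale DoS (FSDoS), and put
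\[
\rho_m=\frac1T+\frac{(n-m+1)\Delta}{\tau_F}+\frac{(n-m)\Delta}{\tau_D}.
\]
First, for small $\Delta$ and $\rho_m>1$, every such controller is shown to admit an attack with closed-loop growth rate at least $\gamma-O(\Delta)$, where $\gamma$ is an explicit eigenvalue computed from the plant and two of its sensors. This excludes Input-to-State Stability (ISS) when $\gamma>0$. For two sensors and $m=n-1$, the best rate under unrestricted MCDoS is $\gamma+O(\Delta)$. Then, a switched observer of order $n$ is shown to give ISS whenever $\rho_m<1$, provided that $\Delta$ avoids a countable set and the controllability index is at most $n-m$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Redundant sensors are a natural defence against jamming. If each sensor alone observes the plant, an attacker must silence all channels to cut off the flow of information. However, the attacker can also keep changing the channel that survives, and the controller must then combine measurements from different sources.

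De Persis and Tesi \cite{depersis} described DoS by its average frequency and duration. Feng and Tesi \cite{feng} showed that a predictor placed at the actuator and fed with the full state tolerates $1/T+\Delta/\tau_F<1$, beyond which every transmission can be blocked. With partial measurements, sufficient conditions are obtained by guaranteeing as many consecutive samples as the observability index \cite{feng,wakaiki}. Jungers, Kundu and Heemels \cite{jungers} studied which loss patterns destroy observability, and Lu and Yang \cite{lu} treated separately attacked channels.

Basu and Kar \cite{basu} (see also \cite{thesis}) separated MCDoS, which leaves some sensor available, from FSDoS, which opens the loop. Their observer has one gain for each sensor. They give two sufficient conditions for ISS: a lower bound on the average time $\tau_D$ between MCDoS changes, and a separate upper bound on $1/T+\Delta/\tau_F$. Both depend on the chosen gains and Lyapunov matrices. This leaves open how far the conditions can be relaxed by better gains, by a controller of higher order, or by letting the gains depend on earlier packets.

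Related questions arise for switched systems. Observers for switching sensors are designed in \cite{babaali,sakha}. Controllers depending on a finite path of modes are characterized by matrix inequalities of growing size in \cite{leed,leek}. Under state feedback, memory is unnecessary if nonlinear laws are allowed \cite{lima}. To our knowledge, these works do not give the exact attack budget that a prescribed amount of mode memory can withstand under output feedback.

This article finds that budget for a class of plants. We consider scalar sensors in general position, a small sampling period, and linear controllers of \emph{depth} $m<n$, which are scheduled on the last $m$ packets. The architecture of \cite{basu} with periodic updates corresponds to $m=1$. The deciding quantity is
\begin{equation}\label{eq:rho}
\rho_m\coloneqq\frac1T+\frac{(n-m+1)\Delta}{\tau_F}+\frac{(n-m)\Delta}{\tau_D}.
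\end{equation}
The main result, Theorem \ref{th:fs}, states that if $\rho_m>1$, no controller of depth $m$ guarantees a growth rate below $\gamma-O(\Delta)$. Here $\gamma$ is the smallest eigenvalue of a tridiagonal matrix determined by the plant, and it is positive on a nonempty open set of plants. Theorem \ref{th:mc} gives the same bound for MCDoS alone with dwell time $(n-m)\Delta$. Theorem \ref{th:sharp} shows that $\gamma$ is optimal there for two sensors and $m=n-1$. In the other direction, Theorem \ref{th:iss} achieves ISS when $\rho_m<1$, for all but countably many $\Delta$, if the controllability index is at most $n-m$. For such plants with $\gamma>0$, the tolerable budgets therefore form a simplex, up to its boundary, and each additional remembered packet lowers both coefficients in \eqref{eq:rho} by one.

The attacks do not hide the state: for all but countably many $\Delta$, any $n$ packets determine it. They exploit the fact that the weight of a measurement cannot depend on the attack before the last $m$ packets. The proof starts from the known time-reversal duality between estimation and control of switched systems \cite{blanchini,leek}. Its new ingredient is a weighted maximum norm which the attacker can preserve across a switch with a relative loss of only $O(\Delta^2)$.

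Notation: $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the sum norm. The same symbols denote the induced norms. The mean of a tuple $P$ is $\bar P$, with $\bar P=0$ if $P$ is empty. Terms with a coordinate index outside $\{1,\dots,n\}$ are zero. Constants in $O(\cdot)$ depend only on $(A,C_1,C_2)$. We write $d\coloneqq n-m$.

\section{Preliminaries}
\subsection{System description}
The plant is
\begin{equation}\label{eq:plant}
\dot x_p=Ax_p+Bu+w,\qquad y_i=C_ix_p,\quad i=1,\dots,n_s,
\end{equation}
with $x_p\in\mathbb R^n$, $n\ge2$, $n_s\ge2$ and scalar $y_i$. The pair $(A,B)$ is controllable, and $\mu$ is the least integer such that $[B,AB,\dots,A^{\mu-1}B]$ has rank $n$. Transmissions are attempted at $t_k=k\Delta$, $k\ge0$. Put $F=e^{A\Delta}$ and $G=\int_0^\Delta e^{As}B\,ds$. The following condition holds throughout.

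\begin{assumption}[General position]\label{as:gp}
For all nonnegative integers with $r_1+\dots+r_{n_s}=n$, the $n$ rows $C_iA^r$, $0\le r<r_i$, are linearly independent.
\end{assumption}

This requires finitely many polynomials in the data to be nonzero. By Hermite interpolation, it holds when $A$ is differentiation on polynomials of degree below $n$ and $C_i$ is evaluation at the point $i$. Hence it holds generically.

\subsection{Multi-Channel DoS and Full-Scale DoS}
An \emph{attack} specifies the set $\mathcal S(t)\subseteq\{1,\dots,n_s\}$ of live channels. It is piecewise constant, with finitely many pieces on bounded intervals, and a piece may be a single instant. FSDoS means $\mathcal S(t)=\emptyset$. Then no measurement arrives and the actuator holds its value. An \emph{MCDoS change} is a transition between two different nonempty sets. On $[\tau,t)$, let $l(\tau,t)$ count the MCDoS changes, let $n_F(\tau,t)$ count the FSDoS onsets, and let $|\Omega(\tau,t)|$ be the time spent in FSDoS.

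\begin{definition}[\cite{depersis,basu}]\label{def:budget}
An attack is \emph{admissible} for the budget $(\tau_D,\tau_F,T)$ if there are $\varkappa,\eta,\zeta\ge0$ such that, for all $t\ge\tau\ge0$,
\[
l(\tau,t)\le\varkappa+\frac{t-\tau}{\tau_D},\qquad
n_F(\tau,t)\le\eta+\frac{t-\tau}{\tau_F},\qquad
|\Omega(\tau,t)|\le\zeta+\frac{t-\tau}{T}.
\]
\end{definition}

A simultaneous exchange of two channels counts as one change. If it is counted as two, the lower bounds below hold with $2\tau_D$ in place of $\tau_D$.

We call $\mathcal S_k\coloneqq\mathcal S(t_k)$ the \emph{header} of slot $k$. The slot is a \emph{packet} if $\mathcal S_k\neq\emptyset$, and is \emph{empty} otherwise. The \emph{label} of a packet is $\sigma_k=\sigma(t_k)\coloneqq\min\mathcal S_k$.

\section{Switched linear control policies}
\subsection{Control architecture}
For a packet $k$, let $k^{(m)}$ be the $m$th most recent packet, counting $k$ itself as the first. Put $k^{(m)}=0$ if there are fewer than $m$.

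\begin{definition}\label{def:depth}
A linear controller, started at rest, produces
\[
u(t)=\sum_{t_k\le t}\ \sum_{i\in\mathcal S_k}g_{k,i}(t)\,y_i(t_k),
\]
where the locally integrable kernels $g_{k,i}$ depend on the attack. It has \emph{depth} $m$ if $g_{k,i}(t)$ is the same for any two attacks whose headers agree in all slots $\ell\ge k^{(m)}$ with $t_\ell\le t$.
\end{definition}

This covers every linear dynamic controller, of any order, whose matrices depend on time and on the times and headers of the last $m$ packets. The controller state may store arbitrarily old measurements.

\begin{remark}\label{rem:source}
The lower bounds use Definition \ref{def:depth} only for attacks with at most one live channel at a time. For these, the switching index of \cite{basu}, with exact detection of jamming, is the label of the last packet. The bounds for $m=1$ therefore apply to that controller with periodic updates, whatever its gains. Periodic updates at the minimum inter-execution time are among the policies admitted by the stability theorems of \cite{basu}. State-dependent triggering is nonlinear and is not covered here.
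\end{remark}

\subsection{Control objectives}
A controller \emph{tolerates} a budget if the closed loop is ISS with respect to $w$ \cite{sontag} under every admissible attack. The lower bounds use only one consequence of ISS: from rest, disturbances bounded by one produce uniformly bounded plant states.

Fix an attack. For $1\le k\le N$, let $\Phi(N,k)$ map $x_p(t_k)$ to $x_p(t_N)$ when all measurements before slot $k$ are zero and $w=0$ after $t_k$. The \emph{growth rate} is
\[
\Lambda\coloneqq\limsup_{N-k\to\infty}\frac{\ln\|\Phi(N,k)\|}{t_N-t_k}.
\]
The disturbance $w(t)=\Delta^{-1}e^{A(t-t_k)}x$ on $[t_{k-1},t_k)$ takes the plant from rest to $x_p(t_k)=x$, with all earlier measurements zero. Thus ISS makes $\Phi$ bounded, and $\Lambda>0$ excludes ISS.

\subsection{Normal form and blind vectors}
Any two sensors may serve as sensors $1$ and $2$. The next lemma places them at the ends of a chain.

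\begin{lemma}\label{lm:normal}
After a change of state coordinates and a scaling of the outputs, $C_1=e_1^\top$, $C_2=e_n^\top$, and $A=(a_{ij})$ is tridiagonal with $a_{j,j+1}a_{j+1,j}\ne0$. This form is unique up to diagonal scaling. Let $\gamma$ be the smallest eigenvalue of the symmetric tridiagonal matrix with diagonal entries $a_{jj}$ and off-diagonal entries $-\sqrt{|a_{j,j+1}a_{j+1,j}|}$. The scaling can be chosen so that, with $a_j^\pm\coloneqq|a_{j\pm1,j}|$,
\begin{equation}\label{eq:balance}
a_{jj}-a_j^--a_j^+=\gamma\quad(1\le j\le n),\qquad
\|e^{-At}\|_1\le e^{-\gamma t}\quad(t\ge0).
\end{equation}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

These coordinates are used from now on. The number $\gamma$ depends continuously on the plant, and replacing $A$ by $A+\lambda I$ adds $\lambda$ to it. If the tridiagonal form can be taken symmetric, then $\gamma=\lambda_{\min}(A)$.

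The next lemma describes the states to which $n-1$ closely spaced samples are blind.

\begin{lemma}\label{lm:blind}
Let $h>0$ be sufficiently small, $1\le j\le n$, $P\in[-h,h]^{j-1}$ and $Q\in[-h,h]^{n-j}$. Require that $s\mapsto C_1e^{As}z$ vanish on $P$ and that $s\mapsto C_2e^{As}z$ vanish on $Q$, counting multiplicities. These $n-1$ conditions on $z$ are independent. They have a unique solution with $j$th entry one, and it satisfies
\begin{equation}\label{eq:z}
z_j(P,Q)=e_j-\bar P a_{j-1,j}e_{j-1}-\bar Q a_{j+1,j}e_{j+1}+O(h^2).
\end{equation}
If $(P',Q')$ is another such pair and $0\le\delta\le h$, then
\begin{align}
e^{A\delta}z_j(P',Q')={}&(1+a_{jj}\delta)z_j(P,Q)\notag\\
&+\delta_1a_{j-1,j}e_{j-1}+\delta_2a_{j+1,j}e_{j+1}+O(h^2),\label{eq:transport}
\end{align}
where $\delta_1\coloneqq\delta+\bar P-\bar P'$ and $\delta_2\coloneqq\delta+\bar Q-\bar Q'$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

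\section{Limits of stabilization under MCDoS}
\subsection{Backward construction of the attack}
Fix a controller of depth $m\le n-1$ and a terminal slot $N$, and put $p_k\coloneqq e_1^\top\Phi(N,k)$. We choose the headers of slots $N-1,N-2,\dots$, in this order, among $\emptyset$, $\{1\}$ and $\{2\}$.

At \emph{position} $k$, the slots $k,\dots,N-1$ have been fixed. A fixed packet $\ell$ then has \emph{offset} $t_\ell-t_k$ and \emph{row} $C_{\sigma_\ell}F^{\ell-k}$. The $m-1$ earliest fixed packets, or all of them if there are fewer, are \emph{pending}. Their kernels may still depend on choices to come. Let $\mathcal K_k$ be the subspace annihilated by the rows of the pending packets, and let
\[
U_k\coloneqq\max\{|p_kx|:x\in\mathcal K_k,\ \|x\|_1=1\}.
\]
Then $\dim\mathcal K_k\ge2$, $U_N=1$ and $U_k\le\|\Phi(N,k)\|$.

\begin{lemma}\label{lm:dual}
(a) The restriction of $p_k$ to $\mathcal K_k$ depends only on the headers of slots $k,\dots,N-1$.

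(b) Let $k'<k$. Suppose that $x$ is annihilated by the rows, taken at position $k'$, of all packets in $[k',k)$ and all packets pending at $k$. Then $x\in\mathcal K_{k'}$, $F^{k-k'}x\in\mathcal K_k$ and $p_{k'}x=p_kF^{k-k'}x$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Call position $k$ \emph{regular} if $k=N$, or if slot $k$ is a packet and successive pending packets are at most $n$ slots apart. The \emph{current label} is $\sigma_k$, or $1$ if $k=N$. Three moves are available:
\begin{enumerate}[label=(\alph*)]
\item A \emph{stay} gives slot $k-1$ the current label.
\item A \emph{plain switch} gives slots $k-d,\dots,k-1$ the other label.
\item A \emph{jammed switch} leaves slot $k-1$ empty and gives slots $k-d-1,\dots,k-2$ the other label.
\end{enumerate}

Put $h=n^2\Delta$. At a regular position, let $\theta_{i,r}$ be the smaller of $h$ and the offset of the $r$th earliest fixed packet with label $i$. Put $\theta_{i,r}=h$ if there is no such packet. Define
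\begin{gather*}
P_j=(\theta_{1,1},\dots,\theta_{1,j-1}),\qquad Q_j=(\theta_{2,1},\dots,\theta_{2,n-j}),\\
z_j=z_j(P_j,Q_j),\qquad \omega_j=1+a_j^-\bar P_j+a_j^+\bar Q_j.
\end{gather*}
Let $r_i$ be the number of pending packets with label $i$, and let $J=\{r_1+1,\dots,n-r_2\}$. Pending packets have offsets below $h$. By Lemma \ref{lm:blind}, their rows are independent and annihilate $z_j$ for $j\in J$. Since $z_j=e_j+O(\Delta)$, these vectors form a basis of $\mathcal K_k$. Therefore, for small $\Delta$,
\begin{equation}\label{eq:V}
V_k\coloneqq\max_{j\in J}\frac{|p_kz_j|}{\omega_j}
\qquad\text{satisfies}\qquad \tfrac12V_k\le U_k\le2V_k.
\end{equation}

\begin{lemma}\label{lm:move}
There are $c_0,\Delta_0>0$, depending only on $(A,C_1,C_2)$, such that the following holds for $\Delta\le\Delta_0$. From every regular position $k$, either the stay or each of the two switches leads to a regular position $k'$ with
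\[
V_{k'}\ge e^{(\gamma-c_0\Delta)(t_k-t_{k'})}V_k.
\]
The alternative can be selected from the headers already fixed.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\subsection{Growth rate under MCDoS}
\begin{theorem}\label{th:mc}
There are $c,\Delta_0>0$, depending only on $(A,C_1,C_2)$, with the following property. Let $\Delta\le\Delta_0$ and $1\le m\le n-1$. For every controller of depth $m$, there is an attack with exactly one live channel at all times, and with successive changes at least $(n-m)\Delta$ apart, for which $\Lambda\ge\gamma-c\Delta$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

This attack has no FSDoS and is admissible for $\tau_D=(n-m)\Delta$ with $\varkappa=1$. The next result shows that $\gamma$ cannot be replaced by a larger number valid for all $m\le n-1$.

\begin{theorem}\label{th:sharp}
Let $n_s=2$. There is $c>0$ such that, for all sufficiently small $\Delta$, some controller of depth $n-1$ has $\Lambda\le\gamma+c\Delta$ under every attack without FSDoS. If $\gamma+c\Delta<0$, the closed loop is ISS under all these attacks.
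\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\section{Limits of stabilization under Full-Scale Denial-of-Service}
Lemma \ref{lm:move} explains the coefficients in \eqref{eq:rho}. One MCDoS change lets the attacker pass $d$ slots, and one short FSDoS lets it pass $d+1$ slots. The duration allowance is spent on long blackouts. After a blackout the position is not regular, and the following lemma is used to restore regularity.

\begin{lemma}\label{lm:recover}
Let $\Delta$ be sufficiently small, and let $k$ be any position.

(a) If slots $k',\dots,k-1$ are empty, then $U_{k'}\ge e^{\gamma(t_k-t_{k'})}U_k$.

(b) For some $i\in\{1,\dots,n\}$, giving slot $k-i$ the label $1$ and leaving slots $k-i+1,\dots,k-1$ empty yields $U_{k-i}\ge\varepsilon U_k$. Here $\varepsilon>0$ depends only on the plant and $\Delta$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{theorem}\label{th:fs}
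There are $c,\Delta_0>0$, depending only on $(A,C_1,C_2)$, with the following property. Let $\Delta\le\Delta_0$ and $1\le m\le n-1$, and let $\tau_D,\tau_F,T\in(0,\infty)$ satisfy $\rho_m>1$. For every controller of depth $m$, there is an admissible attack with
\[
\Lambda\ge\gamma-c\Delta.
\]
Its constants $\varkappa,\eta,\zeta$ do not depend on the controller. In particular, if $\gamma>c\Delta$, no controller of depth $m$ tolerates the budget.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\begin{remark}
The proofs of Theorems \ref{th:mc} and \ref{th:fs} do not use $B$ or the hold rule. Both theorems remain true with a fully actuated plant and an actuator link that is never attacked.
\end{remark}

\section{Resilient control logic}
Call $\Delta$ \emph{non-resonant} if $[G,FG,\dots,F^{\mu-1}G]$ has rank $n$ and any $n$ rows $C_{i_1}F^{k_1},\dots,C_{i_n}F^{k_n}$ with distinct integers $k_1,\dots,k_n$ are independent.

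\begin{lemma}\label{lm:res}
All but countably many $\Delta>0$ are non-resonant. The rank condition on $(F,G)$ holds for all small $\Delta$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Under the rank condition, there is a matrix $K$ with $(F-GK)^\mu=0$ \cite{oreilly}. Let $s_1<s_2<\cdots$ be the packet times. Between packets, hold $u$ and integrate $\dot x_e=Ax_e+Bu$. At a packet, set
\begin{equation}\label{eq:ctrl}
x_e^+=x_e+L_q\bigl(y_{\sigma(s_q)}-C_{\sigma(s_q)}x_e\bigr),\qquad u^+=-Kx_e^+.
\end{equation}
Take $L_q=0$ for $q<m$. For $q\ge m$, put $o=q-m+1$ and form the $n$ rows
\begin{equation}\label{eq:list}
C_{\sigma(s_i)}e^{A(s_i-s_q)}\quad(o\le i\le q),\qquad
C_{\sigma(s_o)}e^{A(s_o-r\Delta-s_q)}\quad(1\le r\le d).
\end{equation}
They are independent if $\Delta$ is non-resonant. Let $L_q$ be the vector on which the row with $i=q$ equals one and the other rows vanish. This controller has depth $m$. It acts as though the oldest remembered sensor had also been received in the $d$ slots before it. For $m=1$, it uses the classical deadbeat gain of each sensor.

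\begin{theorem}\label{th:iss}
Let $\Delta$ be non-resonant, $1\le m\le n$ and $\tau_D,\tau_F,T\in(0,\infty]$. Suppose that
\begin{equation}\label{eq:suff}
\rho_m<1,\qquad \frac1T+\frac{(\mu+1)\Delta}{\tau_F}<1.
\end{equation}
Then \eqref{eq:ctrl}--\eqref{eq:list} tolerates the budget, and for $w=0$ the closed-loop state reaches zero in finite time. The second inequality follows from the first if $\mu\le n-m$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Theorems \ref{th:mc}, \ref{th:fs} and \ref{th:iss} give the following characterization.

\begin{corollary}\label{cor}
Let $\gamma>0$, let $\Delta$ be sufficiently small and non-resonant, and let $1\le m\le n-1$.

(a) In the absence of FSDoS, some controller of depth $m$ tolerates $\tau_D$ if and only if $\tau_D>(n-m)\Delta$.

(b) Let $\mu\le n-m$ and let $\tau_D,\tau_F,T$ be finite. Some controller of depth $m$ tolerates the budget if $\rho_m<1$, and none does if $\rho_m>1$.
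\end{corollary}

\begin{remark}
The optimal conditions on MCDoS and FSDoS cannot be imposed separately, as the sufficient conditions of \cite{basu} are. Take
\[
A=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix},\qquad B=I,\qquad C_1=e_1^\top,\qquad C_2=e_3^\top.
\]
Assumption \ref{as:gp} holds, $\mu=1$ and $\gamma=2-\sqrt2$. Let $\Delta$ be small and non-resonant, and let $\tau_D=3\Delta$, $\tau_F=100\Delta$ and $T=2$. The controller \eqref{eq:ctrl} with $m=1$ tolerates the MCDoS part alone, for which $\rho_1=2/3$. It also tolerates the FSDoS part alone, for which $\rho_1=0.53$. No controller of depth one tolerates both together. Depth two suffices, since $\rho_2=1/3+0.52<1$.
\end{remark}

\section{Conclusion}
Under the hypotheses of Corollary \ref{cor}(b), the plane $\rho_m=1$ separates the attack budgets that linear controllers of depth $m$ can tolerate from those they cannot. Larger gains and more controller states do not move this plane, whereas remembering more packet headers does. We have not decided the boundary $\rho_m=1$ in the presence of FSDoS. For $\mu>n-m$, the lower bound still holds, but the second inequality in \eqref{eq:suff} leaves a gap on part of the simplex. The exact region for plants with $\gamma\le0$ is also not determined here.

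\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:normal}]
Let $\mathcal R_{i,r}$ be the span of $C_i,\dots,C_iA^{r-1}$. By Assumption \ref{as:gp}, $\mathcal R_{1,r}\oplus\mathcal R_{2,n-r}$ is the whole row space for $0\le r\le n$. Hence $\mathcal R_{1,j}\cap\mathcal R_{2,n-j+1}$ is a line, and its generator $f_j$ lies in neither $\mathcal R_{1,j-1}$ nor $\mathcal R_{2,n-j}$. It follows that $f_1,\dots,f_j$ span $\mathcal R_{1,j}$ and $f_j,\dots,f_n$ span $\mathcal R_{2,n-j+1}$. Therefore
\[
f_jA\in\mathcal R_{1,j+1}\cap\mathcal R_{2,n-j+2}=\operatorname{span}\{f_{j-1},f_j,f_{j+1}\}.
\]
For $j<n$, the row $f_j$ has a nonzero coefficient on $C_1A^{j-1}$, so $f_jA\notin\mathcal R_{1,j}$ and the coefficient of $f_{j+1}$ is nonzero. Symmetrically, the coefficient of $f_{j-1}$ is nonzero for $j>1$. The coordinates $x_j=f_jx_p$ give the stated form. In any such form, $e_j^\top$ belongs to $\mathcal R_{1,j}\cap\mathcal R_{2,n-j+1}$, which proves uniqueness.

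Let $M$ have diagonal entries $a_{jj}$ and off-diagonal entries $-|a_{ij}|$. It is diagonally similar to the symmetric matrix in the statement. The Perron--Frobenius theorem, applied to $\lambda I-M$ for large $\lambda$, gives a positive row $v$ with $vM=\gamma v$. Replacing $x_j$ by $v_jx_j$ makes every column sum of $M$ equal to $\gamma$. This is the first part of \eqref{eq:balance}. It gives $\|I-sA\|_1=1-s\gamma$ for small $s>0$. The second part follows from $e^{-At}=\lim_r(I-tA/r)^r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:blind}]
Let $D(s_1,\dots,s_i)$ be $(i-1)!$ times the divided difference of $e^{As}$ at the nodes $s_1,\dots,s_i\in[-h,h]$, which may repeat. The exponential series gives
\begin{equation}\label{eq:dd}
D(s_1,\dots,s_i)=A^{i-1}+\frac{s_1+\dots+s_i}{i}A^i+O(h^2).
\end{equation}
Vanishing on $P$ is equivalent to $C_1Dz=0$ for the $j-1$ initial segments of $P$, and similarly for $Q$. Add the equation $e_j^\top z=1$. At $h=0$, the rows for $P$ span $e_1^\top,\dots,e_{j-1}^\top$, and those for $Q$ span $e_{j+1}^\top,\dots,e_n^\top$. Thus the system has a uniformly bounded inverse for small $h$.

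It remains to check that the first three terms of \eqref{eq:z} solve it up to $O(h^2)$. We have $C_1A^re_k=0$ for $k>r+1$, and $C_1A^{j-1}e_j=\pi\coloneqq a_{12}\cdots a_{j-1,j}$. For segments of $P$ of length $i\le j-2$, the residual is therefore $O(h^2)$. For $i=j-1$, it is $-\bar P\pi+\bar P\pi+O(h^2)$. The rows for $Q$ are symmetric. This proves \eqref{eq:z}. Multiplication by $e^{A\delta}=I+\delta A+O(h^2)$ gives \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:dual}]
For an empty slot, $p_\ell=p_{\ell+1}F$. For a packet $\ell$, split the response to $x_p(t_\ell)=x$ into two parts. In the first, the measurement in slot $\ell$ is replaced by zero, and the terminal state is $\Phi(N,\ell+1)Fx$. In the second, the plant starts at rest and the controller receives the value $C_{\sigma_\ell}x$ in slot $\ell$. By linearity,
\begin{equation}\label{eq:p}
p_\ell=p_{\ell+1}F+v_\ell C_{\sigma_\ell}
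\end{equation}
for a scalar $v_\ell$. The second part involves only headers and kernels of slots $\ell,\dots,N-1$, at times before $t_N$. By Definition \ref{def:depth}, $v_\ell$ depends only on the headers of slots $\ell^{(m)},\dots,N-1$. Iterating,
\[
p_k=e_1^\top F^{N-k}+\sum_{\text{packets }\ell\in[k,N)}v_\ell C_{\sigma_\ell}F^{\ell-k}.
\]
The terms of pending packets vanish on $\mathcal K_k$, and every other packet has $\ell^{(m)}\ge k$. This proves (a). For (b), every packet pending at $k'$ lies in $[k',k)$ or is pending at $k$. The two inclusions follow, and the identity follows from \eqref{eq:p}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:move}]
By reversing the order of the coordinates if necessary, assume that the current label is $1$. Let $j\in J$ attain the maximum in \eqref{eq:V}. By Lemma \ref{lm:dual}(a), this choice uses only fixed headers. Stay if $j>r_1+1$, and make either switch if $j=r_1+1$. Primes denote quantities at the new position. Put $\delta=t_k-t_{k'}\in[\Delta,n\Delta]$.

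Let $E$ consist of the new packets and those pending at $k$. Then
\begin{equation}\label{eq:count}
\text{$E$ has at most $j-1$ labels $1$ and at most $n-j$ labels $2$.}
\end{equation}
Indeed, after a stay the counts are $r_1+1\le j-1$ and $r_2\le n-j$. After a switch they are $r_1=j-1$ and
\[
r_2+d\le m-1-r_1+d=n-j.
\]
The members of $E$ are the earliest fixed packets at position $k'$, and successive members are at most $n$ slots apart. So $k'$ is regular, and their offsets are below $h$. By \eqref{eq:count}, $j\in J'$ and their rows annihilate $z_j'$. Lemma \ref{lm:dual}(b) gives
\[
e^{A\delta}z_j'\in\mathcal K_k,\qquad p_{k'}z_j'=p_ke^{A\delta}z_j'.
\]

Apply \eqref{eq:transport} to $(P_j,Q_j)$ and $(P_j',Q_j')$. Adding earlier packets can only move the $r$th earliest packet of a label earlier. Thus $\theta_{i,r}'\le\theta_{i,r}+\delta$, so $\delta_1$ and $\delta_2$ are nonnegative and $O(\Delta)$. Replacing $e_{j\pm1}$ by $z_{j\pm1}$, we obtain
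\begin{equation}\label{eq:step}
e^{A\delta}z_j'=(1+a_{jj}\delta)z_j+\delta_1a_{j-1,j}z_{j-1}+\delta_2a_{j+1,j}z_{j+1}+\xi,
\end{equation}
with $\xi=O(\Delta^2)$. Suppose that $j>1$ and $j-1\notin J$. Then $r_1=j-1$, and by \eqref{eq:count} no new packet has label $1$. Each entry of $P_j$ therefore increases by exactly $\delta$, and $\delta_1=0$. Likewise, $\delta_2=0$ if $j<n$ and $j+1\notin J$. Hence only indices in $J$ occur in \eqref{eq:step}. In particular $\xi\in\mathcal K_k$, and $|p_k\xi|\le O(\Delta^2)V_k$ by \eqref{eq:V}.

Apply $p_k$ to \eqref{eq:step}. The maximality of $j$ and $\omega_i=1+O(\Delta)$ give
\[
|p_{k'}z_j'|\ge\bigl(\omega_j+a_{jj}\delta-a_j^-\delta_1-a_j^+\delta_2-O(\Delta^2)\bigr)V_k.
\]
By the definition of the weights,
\[
\omega_j'=\omega_j+a_j^-(\delta-\delta_1)+a_j^+(\delta-\delta_2).
\]
With \eqref{eq:balance}, the bracket becomes $\omega_j'+\gamma\delta-O(\Delta^2)$. Division by $\omega_j'$ yields $V_{k'}\ge(1+\gamma\delta-O(\Delta^2))V_k$. The claim follows because $\Delta\le\delta\le n\Delta$.
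\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mc}]
Let $N_0=0$ and $N_r=N_{r-1}+(r+1)n$. From the terminal slot $N_r$, make $r$ moves according to Lemma \ref{lm:move}, using stays and plain switches. The final position $k_r$ satisfies $N_{r-1}+n\le k_r\le N_r-r$. By \eqref{eq:V},
\[
\|\Phi(N_r,k_r)\|\ge\tfrac14e^{(\gamma-c_0\Delta)(t_{N_r}-t_{k_r})}.
\]
By Lemma \ref{lm:dual}(a), this holds regardless of the headers outside $[k_r,N_r)$. We can therefore combine all these segments into one attack. Give the slots in $[N_r,k_{r+1})$ the header of slot $N_r-1$, and give the slots before $k_1$ the header of slot $k_1$. Put $\mathcal S(t)=\mathcal S_k$ on $[t_k,t_{k+1})$. Then $\Lambda\ge\gamma-c_0\Delta$.

Within a segment, every run of equal labels contains the $d$ packets of a switch, except possibly the latest run. That run is prolonged by at least $n$ slots. Successive changes are thus at least $d\Delta$ apart.
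\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Use \eqref{eq:ctrl} with $(F-GK)^\mu=0$, which is possible by Lemma \ref{lm:res}, and with the following gains indexed by slots. Take $L_k=0$ unless $k\ge n-2$ and the slots $k-n+2,\dots,k$ are all packets. In that case, let $P$ and $Q$ list the values $t_\ell-t_k$ for the slots of this window with labels $1$ and $2$, respectively. Put $z^k=z_j(P,Q)$, where $j-1$ is the length of $P$.

Define $\hat z^k$ in the same way after flipping the label of slot $k$. Its index $\hat\jmath$ is $j-1$ if $\sigma_k=1$ and $j+1$ if $\sigma_k=2$. By Lemma \ref{lm:blind}, $z^k$ and $\hat z^k$ form a basis of the plane $\mathcal N_k$ annihilated by $C_{\sigma_\ell}F^{\ell-k}$, $k-n+2\le\ell<k$. Moreover $C_{\sigma_k}\hat z^k\ne0$, since otherwise $\hat z^k$ would be a multiple of $z^k$. With $\vartheta=1-\kappa\Delta\in[0,1]$, where $\kappa$ is fixed below, set
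\[
L_k=\frac{\hat z^k+\vartheta\operatorname{sgn}(a_{\hat\jmath j})z^k}{C_{\sigma_k}\hat z^k},\qquad \Pi_k=I-L_kC_{\sigma_k}.
\]
This controller has depth $n-1$. We have $\Pi_kz^k=z^k$ and $\Pi_k\hat z^k=-\vartheta\operatorname{sgn}(a_{\hat\jmath j})z^k$.

Suppose that there is no FSDoS and $w=0$. The error $\tilde x=x_p-x_e$, taken after each update, obeys $\tilde x_k=\Pi_kF\tilde x_{k-1}$. Each update makes the newest row vanish on the error and leaves the values of the previous $n-2$ rows unchanged, because $L_k\in\mathcal N_k$. After $n-1$ updates with these gains, $\tilde x_k$ is thus a multiple of $z^k$. Since $Fz^{k-1}\in\mathcal N_k$, we can write $\Pi_kFz^{k-1}=\lambda_kz^k$. The constants in the next two estimates do not depend on $\vartheta$.

If $\sigma_{k-n+1}\ne\sigma_k$, then $z^{k-1}$ has index $\hat\jmath$. So $Fz^{k-1}=\hat z^k+O(\Delta)$ and
\[
|\lambda_k|\le\vartheta+O(\Delta).
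\]
If $\sigma_{k-n+1}=\sigma_k$, call the step \emph{repeating}. The index is then unchanged. Let $\nu$ be the number of slots in the window with label $\sigma_k$. Their mean time advances by $(n-1)\Delta/\nu$, while the slots with the other label remain the same. By \eqref{eq:transport},
\[
\lambda_k=1+a_{jj}\Delta-\vartheta|a_{\hat\jmath j}|\frac{(n-1)\Delta}{\nu}+O(\Delta^2).
\]

Among $n-1$ successive repeating steps, $j-1$ have label $1$ and $n-j$ have label $2$. The product of their $|\lambda_k|$ is therefore at most
\[
\exp\bigl((n-1)\Delta\,[a_{jj}-\vartheta a_j^--\vartheta a_j^++O(\Delta)]\bigr).
\]
For at most $n-2$ repeating steps followed by a non-repeating one, the product is at most $e^{(c_1-\kappa)\Delta}$, with $c_1>0$ independent of $\kappa$. Fix $\kappa=c_1+n|\gamma|$. By \eqref{eq:balance}, both kinds of group have product at most $e^{(\gamma+c\Delta)\delta}$, where $\delta$ is the duration of the group. Any sequence of steps splits into such groups and a remainder of fewer than $n$ steps.

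The error transition matrices are consequently bounded by a constant times $e^{(\gamma+c\Delta)(t_N-t_k)}$, uniformly in $k$ and in the attack. Finally,
\[
x_p(t_{k+1})=(F-GK)x_p(t_k)+GK\tilde x_k.
\]
After $\mu$ steps, the plant state is a fixed linear function of the last $\mu$ errors, so it satisfies a bound of the same form. If $\gamma+c\Delta<0$, variation of constants gives ISS.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:recover}]
Choose $x_0\in\mathcal K_k$ with $\|x_0\|_1=1$ and $|p_kx_0|=U_k$. For (a), apply Lemma \ref{lm:dual}(b) to $F^{k'-k}x_0$ and use \eqref{eq:balance}.

For (b), the rows $C_1F^{-i}$, $1\le i\le n$, are independent for small $\Delta$ by \eqref{eq:dd}. Hence $|x|_*\coloneqq\max_i|C_1F^{-i}x|$ is a norm. Since $\dim\mathcal K_k\ge2$, there is a nonzero $x_1\in\mathcal K_k$ with $p_kx_1=0$. Choose $i$ with $|C_1F^{-i}x_1|=|x_1|_*$, and put
\[
x=x_0-\frac{C_1F^{-i}x_0}{C_1F^{-i}x_1}\,x_1.
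\]
These choices use only the restriction of $p_k$ to $\mathcal K_k$. We have $x\in\mathcal K_k$, $C_1F^{-i}x=0$, $|p_kx|=U_k$ and $|x|_*\le2|x_0|_*$. Thus $\|F^{-i}x\|_1$ is bounded in terms of the plant and $\Delta$. Apply Lemma \ref{lm:dual}(b) to $F^{-i}x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fs}]
The positive numbers
\[
\alpha_1=\frac{d\Delta}{\rho_m\tau_D},\qquad
\alpha_2=\frac{(d+1)\Delta}{\rho_m\tau_F},\qquad
\alpha_3=\frac1{\rho_mT}
\]
sum to one. Let $R$ be a large integer. Starting at a regular position, build one \emph{round} backward in four phases:
\begin{enumerate}
\item Follow Lemma \ref{lm:move}, with plain switches, until at least $\alpha_1R$ slots are used.
\item Follow Lemma \ref{lm:move}, with jammed switches, until at least $\alpha_2R$ further slots are used.
\item Leave $\lceil\alpha_3R\rceil$ slots empty.
\item Apply Lemma \ref{lm:recover}(b) $m$ times.
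\end{enumerate}
The final position is regular. The round has between $R$ and $R+O(1)$ slots.

\emph{Growth.} By \eqref{eq:V} and Lemmas \ref{lm:move} and \ref{lm:recover}, a round of duration $\delta$ multiplies $U$ by at least $\varepsilon'e^{(\gamma-c_0\Delta)\delta}$. Here $\varepsilon'>0$ depends on the plant and $\Delta$, but not on $R$ or the controller. Since $\delta\ge R\Delta$, this factor is at least $e^{(\gamma-2c_0\Delta)\delta}$ for large $R$.

\emph{Budget.} Put $\mathcal S(t)=\mathcal S_k$ on $[t_k,t_{k+1})$, except in the empty slots of phase 2. In such a slot, let $\mathcal S(t)=\emptyset$ on $[t_k,t_k+\Delta/R)$ and $\mathcal S(t)=\mathcal S_{k+1}$ on the remainder. Phase 2 then contains no MCDoS change, and its FSDoS time is $O(\Delta)$. Including transitions at its two ends, a round has
\[
l\le\frac{\alpha_1R}{d}+O(1),\qquad
n_F\le\frac{\alpha_2R}{d+1}+O(1),\qquad
|\Omega|\le(\alpha_3R+O(1))\Delta.
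\]
Because $\rho_m>1$, for large $R$ these are at most $R\Delta/\tau_D$, $R\Delta/\tau_F$ and $R\Delta/T$, respectively. Fix $R$ large enough for both the growth and the budget estimates.

\emph{A single attack.} Choose terminal slots $N_1<N_2<\cdots$ far enough apart, and build $r$ rounds backward from $N_r$. Each slot $N_r-1$ is a packet. Fill the remaining slots with a constant nonempty header between segments. As in the proof of Theorem \ref{th:mc}, Lemma \ref{lm:dual}(a) gives $\Lambda\ge\gamma-2c_0\Delta$. Every transition, and all FSDoS time, belongs to a round. An interval contains some complete rounds, each of duration at least $R\Delta$, and meets a bounded number of others. Definition \ref{def:budget} therefore holds with constants that depend only on $R$, $\Delta$ and the budget.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:res}]
Fix the sensors $i_1,\dots,i_n$ and the distinct integers $k_1,\dots,k_n$. Take divided differences among the rows of each sensor. By \eqref{eq:dd}, the resulting matrix tends to a matrix of Assumption \ref{as:gp} as $\Delta\to0$. The original determinant is thus a nonzero entire function of $\Delta$, and it has countably many zeros. There are countably many such determinants.

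Similarly, $\Delta^{-r-1}(F-I)^rG\to A^rB$. Some $n\times n$ minor of $[G,(F-I)G,\dots,(F-I)^{\mu-1}G]$ is therefore nonzero for all small $\Delta>0$, and hence outside a countable set. This matrix has the same range as $[G,FG,\dots,F^{\mu-1}G]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iss}]
We first extend the count of consecutive samples used in \cite{feng,wakaiki} to several channels. Consider $N$ successive slots, and let $l$, $n_F$ and $|\Omega|$ refer to the corresponding interval of length $N\Delta$. At most $|\Omega|/\Delta+n_F+1$ slots are empty. The other slots form at most $1+n_F+l$ maximal runs of consecutive packets with equal labels. If every run has at most $d$ slots, then
\[
N\le\frac{|\Omega|}{\Delta}+n_F+1+d(1+n_F+l)
\le\rho_mN+\frac\zeta\Delta+(d+1)(\eta+1)+d\varkappa.
\]
Since $\rho_m<1$, this bounds $N$. Thus every sufficiently long window contains $d+1$ consecutive slots with the same label. The same count without labels, using the second inequality in \eqref{eq:suff}, shows that every sufficiently long window contains $\mu+1$ consecutive nonempty slots.

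Let $w=0$ and $\tilde x=x_p-x_e$. The vector $e^{-At}\tilde x(t)$ is constant between packets. Denote its value after packet $q$ by $\epsilon_q$, and put $\phi_q=C_{\sigma(s_q)}e^{As_q}$. Suppose that packets $q_0,\dots,q_0+d$, with $q_0\ge m$, occupy consecutive slots and have the same label. We claim that
\begin{equation}\label{eq:kill}
\phi_i\epsilon_q=0\qquad(q_0\le i\le q\le q_0+n-1).
\end{equation}
For such $q$, the list \eqref{eq:list} contains $\phi_ie^{-As_q}$ for all $q_0\le i\le q$. This is immediate if $o\le q_0$. Otherwise $q_0<o\le q_0+d$, and the second part of the list supplies the rows with $q_0\le i<o$. The update at $q$ therefore preserves $\phi_i\epsilon$ for $q_0\le i<q$ and makes $\phi_q\epsilon$ zero. Induction proves \eqref{eq:kill}. For $q=q_0+n-1$ there are $n$ independent rows, so $\epsilon_q=0$, and the error remains zero.

At the next $\mu+1$ consecutive nonempty slots, the first $\mu$ inputs bring $x_p$ to zero, and the last update sets $u=0$. Consequently, from any state $(x_p,x_e,u)$ at any time, the undisturbed loop reaches zero within a time bounded in terms of $n$, $\Delta$, the budget and $\varkappa,\eta,\zeta$. The gaps between packets are bounded, so only finitely many gains occur. The closed-loop transition matrix is thus uniformly bounded and vanishes over all sufficiently long intervals. Variation of constants gives ISS.
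\end{proof}

\end{document}
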